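# Short Proofs For Precomputation In Games: Entropy Bounds And Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

How much can a player gain by memorizing strong moves before a game, and how should two such players prepare for each other? Orton (2021) proved an entropy bound for the first question and gave a polynomial-time equilibrium algorithm for the second. We give shorter proofs of both results. The entropy bound is one application of Markov's inequality. For equilibria, we show that fictitious play converges once the price of memory is perturbed by a single random number. This argument needs no auxiliary game and no counterfactual regret minimization, and it improves the running time.

## 1 Introduction

A chess player has weeks to prepare for a match and only minutes to choose a move during it. Preparation is stored in an opening book, which is costly to memorize and helps only while the game stays inside it. A predictable opponent can therefore be exploited with a small book, and two well-prepared players face a game about which books to learn.

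Computational limits on players have been modeled by finite automata [Neyman, 1985; Rubinstein, 1986] and by charging for computation [Halpern and Pass, 2015]. Orton [2021; 2023] introduced a model in which players pay for each memorized position. He showed that resisting preparation requires entropy, and that best responses and approximate equilibria can be computed efficiently. The equilibrium theorem has the longest proof. It bounds the set $W$ of histories worth preparing against any opposing strategy, and builds an auxiliary imperfect-information game with reweighted penalties. It then relates the two games through Kuhn's theorem and invokes the analysis of counterfactual regret minimization (CFR) [Zinkevich et al., 2007]. We are not aware of a later simplification.

Our proof draws on familiar ideas. Perturbing fictitious play [Brown, 1951] to obtain low regret goes back to Hannan [1957], and we use the "be the leader" induction of Kalai and Vempala [2005]. The passage from low regret to equilibrium is standard [Freund and Schapire, 1999]; see Dziwoki and Horčík [2025] for perturbed best responses in matrix games. Lanctot et al. [2009] estimate payoffs from sampled plays, and Helmbold and Schapire [1997] study online learning over subtrees. Optimal subtrees are nested as the price per node varies, a fact known from cost-complexity pruning [Breiman et al., 1984]. Our use of one shared random number is closely related to the threshold rounding of Hazan and Kale [2012], through the correspondence between cardinality penalties and quadratic regularization [Bach, 2013].

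**Contributions:** We reprove all four theorems of [Orton, 2021], keeping their numbering. The main simplification is in the equilibrium theorem (Theorem 4), where we work directly with books and dispense with $W$, the auxiliary game, Kuhn's theorem and CFR. The only outside result this proof uses is the Azuma–Hoeffding inequality. The entropy bounds (Theorems 1 and 2) follow from the usual source-coding step of discarding unlikely outcomes [Cover and Thomas, 2006]. We also correct a rounding error in the original statement of Theorem 1.

## 2 Definitions

### 2.1 Games and Policies

Two players move alternately in a finite game tree with perfect information, and player 1 moves first. A **history** is a sequence of moves, and $h<h'$ means that $h$ is a proper prefix of $h'$. Histories have length at most $L$, and at most $A\ge2$ actions are available at each. A terminal history pays $u_1\in[0,1]$ to player 1 and $u_2=1-u_1$ to player 2.

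Let $H_i$ be the set of nonterminal histories at which player $i$ moves. We regard $H_i$ as a forest in which the **children** of $h$ are the members of $H_i$ two moves later. It has at most $A$ roots, and each node has at most $A^2$ children.

A **policy** assigns a distribution over actions to each history. For a pair of policies $\sigma$, let $\pi^\sigma(h)$ be the probability of reaching $h$, and let $u_i^\sigma(h)$ be player $i$'s expected payoff from $h$.

### 2.2 Books and the Meta-Game

Fix default policies $\sigma_1,\sigma_2$, a prepared policy $\sigma_{pre}$, and prices $\lambda_1,\lambda_2>0$.

**Definition 1.** A **book** for player $i$ is a set $S\subseteq H_i$ that contains the ancestors of each of its members. We identify $S$ with the policy that follows $\sigma_{pre}$ on $S$ and $\sigma_i$ elsewhere.

Books are Orton's precomputation strategies. His memorization sets may also contain histories outside $H_i$. These add cost without affecting play, so we omit them.

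**Definition 2.** In the **meta-precomputation game**, the players simultaneously choose books $S_1,S_2$. Player 1 maximizes, and player 2 minimizes,

$$\tilde u(S_1,S_2)=u_1(S_1,S_2)-\lambda_1|S_1|+\lambda_2|S_2|,$$

where $u_1(S_1,S_2)$ is the expected payoff of the resulting play. We extend $\tilde u$ to distributions over books by taking expectations. A pair of distributions is an **$\epsilon$-Nash equilibrium** if neither player can gain more than $\epsilon$ by deviating.

Call a book for player $i$ **small** if $|S|\le1/\lambda_i$. Since payoffs lie in $[0,1]$, any other book is worse than the empty book against every opponent. Moreover,

$$\text{player } i \text{ has at most } A^{6/\lambda_i} \text{ small books.}\tag{1}$$

To see this, traverse the book depth first from an extra node placed above the roots. Each of the $2|S|$ steps goes up, or goes down in one of at most $A^2$ ways. After padding with "up" steps, the book is determined by a word of length $2\lfloor1/\lambda_i\rfloor$ over $A^2+1\le A^3$ letters.

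### 2.3 An Example

**Example 1.** Player 1 chooses between a winning move and a losing move, and player 2 makes a forced reply, so $L=2$. The policy $\sigma_{pre}$ chooses the winning move and $\sigma_1$ the losing one. The empty book earns $0$, and the book containing the initial history earns $1$.

## 3 How Much Memory Exploits A Predictable Opponent?

In this section we follow Orton in padding the game so that every terminal history has even length. Let $\sigma=(\sigma_1,\sigma_2)$. Player 1's plan is to follow prepared moves until the default policy alone can secure a target value.

**Definition 3.** Let $F(v)$ be the set of even-length histories $h$ with $u_1^\sigma(h)\ge v$ that have no even-length proper prefix with this property. Put

$$P_{norm}(v)=\sum_{h\in F(v)}\pi^{(\sigma_{pre},\sigma_2)}(h).$$

When this is positive, let $p(h)=\pi^{(\sigma_{pre},\sigma_2)}(h)/P_{norm}(v)$ for $h\in F(v)$, and let $\mathcal H(v)$ be the entropy of $p$ in nats.

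A distribution of low entropy puts most of its mass on individually likely outcomes. It is enough to memorize the lines that lead to those.

**Theorem 1.** *Let $v\in[0,1]$ with $P_{norm}(v)>0$, let $\epsilon\in(0,1)$, and put $x=(1-\epsilon)e^{\mathcal H(v)/\epsilon}$. Player 1 has a book $S$ with*

$$|S|\le\tfrac L2\lceil x\rceil\qquad\text{and}\qquad u_1(S,\sigma_2)\ge(1-\epsilon)\,v\,P_{norm}(v).$$

*In particular, $|S|\le Lx$ whenever $x\ge\frac12$. If $x<\frac12$, a random book of expected size at most $Lx/2$ meets the same payoff bound.*

Orton states the budget $Lx$ for all $x$, although his proof gives $L\lceil x\rceil$. For a deterministic book, the condition $x\ge\frac12$ cannot be dropped. In Example 1 with $v=1$, we have $P_{norm}=1$, $\mathcal H=0$ and $x=1-\epsilon$. If $x<\frac12$, the budget $Lx$ allows only the empty book, which earns $0$.

An equilibrium strategy must withstand this attack, which forces it to be random.

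**Theorem 2.** *Let $\mu_2$ be an equilibrium strategy of player 2 in a meta-game of value $v$. In Definition 3, replace $\sigma_2$ by a policy equivalent to the mixture $\mu_2$. Suppose $\sigma_{pre}$ earns payoff $1$ against this policy. Then for every $v'\in(v+0.01,1)$,*

$$\mathcal H(v')\ge(v'-v-0.01)\left(\ln\frac1{\lambda_1L}-5\right).$$

## 4 Finding Books And Equilibria By Sampling

The three policies are now given as constant-time oracles, and arithmetic and random draws have unit cost. Fix a player $i$ and write $\lambda=\lambda_i$.

The first observation is that one experiment evaluates all books at once. We play a single prepared line, and test what happens if the player leaves it at each turn.

**Lemma 1.** *Given an opposing policy $\tau$, in time $O(AL^2)$ one can draw a path $h_1<\dots<h_m$ from a root of $H_i$, with $0\le m\le L$, and numbers $r_1,\dots,r_{m+1}\in[0,1]$, with the following property. For every book $S$,*

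$$f(S):=r_1+\sum_{j:\,h_j\in S}(r_{j+1}-r_j)$$

*lies in $[0,1]$ and has expectation $u_i(S,\tau)$.*

We call $f$ a **sample**. Its increments are $g(h_j)=r_{j+1}-r_j$, with $g=0$ off the path.

The second observation is that a best book for a list of samples can be found by backward induction, much as in Orton's best-response algorithm. Given samples $f_1,f_2,\dots$ and a real **surcharge** $\theta$, put

$$\varphi_t(S)=f_t(S)-\lambda|S|,\qquad w(h)=\sum_{s\le t}g_s(h)-t\lambda-\theta,$$

$$V(h)=\max\Big\{0,\ w(h)+\sum_{h'\text{ child of }h}V(h')\Big\}.\tag{2}$$

Let $B_t(\theta)$ be the book of all $h$ such that $V$ is positive at $h$ and at every ancestor of $h$.

**Lemma 2.**

- *(a) $B_t(\theta)$ maximizes $\sum_{s\le t}\varphi_s(S)-\theta|S|$ over all books.*
- *(b) Raising the weights $w$ can only enlarge the book produced by (2).*
- *(c) For $\theta\ge0$, the book $B_t(\theta)$ is small. It can be computed from running totals of the samples in time $O(A+A^2L/\lambda)$.*

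Against a fixed opponent, no surcharge is needed.

**Theorem 3.** *Let $\epsilon,\delta\in(0,1)$ and $\lambda_1\le1$. With probability at least $1-\delta$, Algorithm 1 returns a book that maximizes $u_1(S,\sigma_2)-\lambda_1|S|$ to within $\epsilon$. Its running time is $O\big(A^2L^2\ln(2/\delta)/(\lambda_1\epsilon^2)\big)$.*

If $\lambda_1>1$, the empty book is optimal. The running time is within Orton's bound, once the dependence on $\delta$ that appears in his proof is included.

### 4.1 Equilibria From A Random Surcharge

When both players adapt, a best book may change abruptly from one round to the next. However, by Lemma 2(b), each history has a critical surcharge at which it drops out of the book, and one new sample moves this value by at most $2$. A surcharge drawn from a long interval rarely falls between the old and new values. This gives low regret.

**Lemma 3.** *Let $f_1,\dots,f_N$ be any sequence of samples, and let $\theta$ be uniform on $[0,c]$. For every book $R$,*

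$$\sum_{t=1}^N\Big(\varphi_t(R)-\mathbb E_\theta\,\varphi_t(B_{t-1}(\theta))\Big)\le c|R|+\frac{2NL}{c}.$$

In Algorithm 2, both players choose books by this rule and then draw a sample against each other's choice. Write $\Lambda=1/\lambda_1+1/\lambda_2$ and $X=A^2L^2\Lambda$. We assume $\Lambda\ge1$, since otherwise the empty books form an exact equilibrium.

**Theorem 4.** *Let $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 2 returns an $\epsilon$-Nash equilibrium of the meta-precomputation game. It uses*

$$O\left(\frac{(L+\ln A)\Lambda+\ln(1/\delta)}{\epsilon^2}\right)$$

*rounds, each taking time $O(A^2L\Lambda+AL^2)$. In particular, its running time is $O\big((X^2+X\ln(1/\delta))/\epsilon^2\big)$.*

Orton obtains the same guarantee under the same hypotheses in time $O\big((X^3+LX\ln(AL\Lambda/\delta))/\epsilon^2\big)$. His statement also counts CFR iterations. That count is specific to his algorithm, and the number of rounds above takes its place.

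## 5 Conclusion

The entropy bounds need only the fact that unlikely outcomes contribute heavily to entropy. The equilibrium theorem needs only that a sampled payoff is additive along one path and that optimal books shrink as memory becomes more expensive. The second property lets one random number stabilize a choice among exponentially many books. Our argument uses the linearity of the memory penalty, and we have not extended it to a hard limit on book size.

## A Technical Appendix

**Proof of Theorem 1.** For $K\subseteq F(v)$, let $S_K$ consist of the histories in $H_1$ that are proper prefixes of members of $K$. With this book, player 1 reaches each $h\in K$ with probability $P_{norm}(v)p(h)$. No member of $F(v)$ is a proper prefix of another, so these events are disjoint and play from $h$ follows $\sigma$. Hence

$$|S_K|\le\tfrac L2|K|,\qquad u_1(S_K,\sigma_2)\ge v\,P_{norm}(v)\,p(K).\tag{3}$$

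Let $K_\eta=\{h:p(h)\ge\eta\}$. For $\eta<1$, Markov's inequality applied to $\ln(1/p(h))$ gives

$$1-p(K_\eta)\le\frac{\mathcal H(v)}{\ln(1/\eta)}.\tag{4}$$

Take $\eta=e^{-\mathcal H(v)/\epsilon}$. Then $p(K_\eta)\ge1-\epsilon$, by (4) if $\mathcal H(v)>0$, and because $p$ is a point mass otherwise. Let $K$ consist of $\lceil x\rceil$ members of $K_\eta$, or all of them if there are fewer. Since $x\eta=1-\epsilon$, in either case $p(K)\ge1-\epsilon$, and (3) gives the first claim.

If $x\ge\frac12$, then $\lceil x\rceil\le2x$. If $x<\frac12$, then $K$ is a single history with $p(K)\ge\eta$. Use $S_K$ with probability $x$ and the empty book otherwise, and apply (3). ∎

**Proof of Theorem 2.** Put $\eta=e^5\lambda_1L$. If $\eta\ge1$, the claimed lower bound is nonpositive, so assume $\eta<1$. Prepared play almost surely ends with payoff $1$, so $P_{norm}(v')=1$.

Take $K=K_\eta\subseteq F(v')$. Since $|K|\le1/\eta$, the book $S_K$ costs at most $e^{-5}/2<0.01$. Player 2's penalty only increases $\tilde u$, so (3) and (4) give

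$$v\ge\tilde u(S_K,\mu_2)\ge v'p(K)-0.01\ge v'-\frac{\mathcal H(v')}{\ln(1/\eta)}-0.01.$$

Rearranging proves the theorem. ∎

**Proof of Lemma 1.** Play one game in which player $i$ uses $\sigma_{pre}$ against $\tau$. Let $h_1<\dots<h_m$ be the members of $H_i$ that it visits, and let $r_{m+1}$ be its payoff to player $i$. From each $h_j$, play an independent continuation using $\sigma_i$ against $\tau$, and let $r_j$ be its payoff to player $i$. This takes $O(L^2)$ moves, each costing $O(A)$.

A book $S$ meets the path in an initial segment $h_1,\dots,h_k$, so $f(S)=r_{k+1}\in[0,1]$. This is the payoff obtained by following the first game until player $i$ has a turn outside $S$, and then switching to the continuation. A player who leaves a book never re-enters it, so this play is distributed as $S$ against $\tau$. ∎

**Proof of Lemma 2.** The objective in (a) is $\sum_{h\in S}w(h)$ plus a constant. By backward induction, $V(h)$ is the largest weight of a subtree rooted at $h$, with the empty subtree allowed, and $V(h)$ is nondecreasing in $w$. This proves (a) and (b).

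For (c), if $t=0$ then no weight is positive and the book is empty. Let $t\ge1$. The increments of each sample sum to at most $1$ over any book, so $B=B_t(\theta)$ has weight at most $t-t\lambda|B|$. Its weight is nonnegative, so $B$ is small.

Let $n(h)$ count the first $t$ sampled paths that contain $h$. Over a nonempty subtree rooted at $h$, the increments of a sample telescope to at most $1$, and they vanish if its path misses $h$. Such a subtree therefore has weight at most $n(h)-t\lambda$, and so $V(h)=0$ unless $n(h)>t\lambda$. Since $\sum_hn(h)\le tL$, at most $L/\lambda$ histories pass this test.

Store $n(h)$ and $\sum_sg_s(h)$ on the tree of sampled paths, and run (2) from the roots, expanding only histories that pass the test. This takes time $O(A+A^2L/\lambda)$. ∎

The proofs of Theorems 3 and 4 use the **Azuma–Hoeffding inequality** [Azuma, 1967]: if $D_1,\dots,D_N$ are martingale differences with $|D_t|\le b$, then for every $a>0$,

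$$\Pr\Big[\sum_tD_t\ge a\Big]\le e^{-a^2/(2Nb^2)}.$$

> **Algorithm 1: Best response.**
>
> 1. Set $N=\lceil8(6\lambda_1^{-1}\ln A+\ln(2/\delta))/\epsilon^2\rceil$.
> 2. Draw $N$ independent samples for player 1 against $\sigma_2$.
> 3. Return $B_N(0)$.

**Proof of Theorem 3.** For a fixed book, the sample mean misses its expectation by $\epsilon/2$ or more with probability at most $2e^{-N\epsilon^2/8}$. By (1), with probability at least $1-\delta$ this happens for no small book. Both $B_N(0)$ and a true optimum are small, so Lemma 2(a) gives the guarantee. The time is $O(NAL^2+A^2L/\lambda_1)$, which is within the stated bound. ∎

**Proof of Lemma 3.** Fix $\theta\in[0,c]$, write $B_t=B_t(\theta)$, and let $M_t$ be the maximum in Lemma 2(a). Then $B_0$ is empty, $M_0=0$, and $M_t\le M_{t-1}+\varphi_t(B_t)$. Therefore

$$\sum_t\varphi_t(R)-c|R|\le M_N\le\sum_t\varphi_t(B_t)\le\sum_t\varphi_t(B_{t-1})+\sum_t\big(f_t(B_t)-f_t(B_{t-1})\big).$$

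The last step holds because the differences in penalty telescope to $-\lambda|B_N|\le0$. It remains to show that each term of the final sum has expectation at most $2L/c$.

If $\lambda\ge1$, no weight is positive and every $B_t$ is empty. Otherwise, passing from $t-1$ to $t$ changes each weight by at most $1+\lambda\le2$. By Lemma 2(b), for all real $\theta$,

$$B_{t-1}(\theta+2)\subseteq B_t(\theta)\subseteq B_{t-1}(\theta-2).$$

Also by Lemma 2(b), each history $h$ has a critical value $\kappa_t(h)$ such that $h\in B_t(\theta)$ for $\theta<\kappa_t(h)$ and $h\notin B_t(\theta)$ for $\theta>\kappa_t(h)$. The inclusions give $|\kappa_t(h)-\kappa_{t-1}(h)|\le2$. Thus $B_t$ and $B_{t-1}$ disagree at $h$ with probability at most $2/c$. The sample $f_t$ takes values in $[0,1]$ and depends on at most $L$ histories, so a union bound finishes the proof. ∎

> **Algorithm 2: Equilibrium.**
>
> 1. Set $c=16L/\epsilon$ and $N=\lceil400((L+6\ln A)\Lambda+\ln(1/\delta))/\epsilon^2\rceil$.
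> 2. In each round $t=1,\dots,N$:
>    - Each player $i$ draws a fresh $\theta$ uniformly from $[0,c]$ and chooses $S_{i,t}=B_{i,t-1}(\theta)$, computed from that player's earlier samples.
>    - Each player $i$ draws a fresh sample $f_{i,t}$ against the other player's chosen book.
> 3. Return the uniform distributions $\mu_i$ on the lists $S_{i,1},\dots,S_{i,N}$.

**Proof of Theorem 4.** Fix small books $R_1,R_2$, and put

$$Y_t=\tilde u(R_1,S_{2,t})-\tilde u(S_{1,t},R_2),\qquad\rho_{i,t}=\varphi_{i,t}(R_i)-\mathbb E_\theta\,\varphi_{i,t}(B_{i,t-1}(\theta)).$$

Here $\mathbb E_\theta$ averages over the surcharge with all samples held fixed. Lemma 3 applies to every realized sequence of samples, so

$$\sum_t(\rho_{1,t}+\rho_{2,t})\le c\Lambda+\frac{4NL}c\le\frac{N\epsilon}2.\tag{5}$$

Condition on the rounds before $t$, and let $\nu_i$ be the law of $S_{i,t}$. By Lemma 1, the conditional means of $\rho_{1,t}$ and $\rho_{2,t}$ are

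$$\tilde u(R_1,\nu_2)-\tilde u(\nu_1,\nu_2)\qquad\text{and}\qquad\tilde u(\nu_1,\nu_2)-\tilde u(\nu_1,R_2).$$

Their sum is the conditional mean of $Y_t$. Hence $D_t=Y_t-\rho_{1,t}-\rho_{2,t}$ is a martingale difference. All the books involved are small, so $|Y_t|\le3$, $|\rho_{i,t}|\le2$ and $|D_t|\le7$.

By Azuma–Hoeffding, $\sum_tD_t\ge N\epsilon/2$ has probability at most $e^{-N\epsilon^2/392}$. By (1), there are at most $A^{6\Lambda}$ pairs of small books. So with probability at least $1-\delta$, this event occurs for none of them, and then (5) gives

$$\tilde u(R_1,\mu_2)-\tilde u(\mu_1,R_2)=\frac1N\sum_tY_t\le\epsilon$$

for all small $R_1,R_2$. Every other book is worse than the empty book, so the inequality holds for all books. Averaging over $R_2\sim\mu_2$ shows that player 1 gains at most $\epsilon$ by deviating. Averaging over $R_1\sim\mu_1$ shows the same for player 2.

Finally, a round computes two books, draws two samples, and updates the totals along two paths. By Lemmas 1 and 2(c), this takes time $O(A^2L\Lambda+AL^2)=O(X)$. Since $N=O((X+\ln(1/\delta))/\epsilon^2)$, the running time follows. ∎
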